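# In-Context Composition of Lipschitz Maps in Sublogarithmic Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how deep a frozen softmax Transformer must be to run $m$ prompt-encoded subroutines in one pass. Hu et al. (2026) use $8m$ layers for $L$-Lipschitz maps of a cube. Repeated doubling suggests $\log m$ as the limit. We show that $(1+o(1))\log m/\log\log m$ attention-only layers suffice in every fixed dimension. The error is uniformly at most $\epsilon$, and the size is polynomial in $m\max(1,L)^m/\epsilon$. For $L=1$ and fixed $\epsilon$, this depth is optimal up to a constant factor among Transformers of quasipolynomial size and numerical range that tolerate relative rounding errors $1/\mathrm{polylog}(m)$. More generally, polynomial size and depth $o(\log m)$ suffice whenever all partial compositions have Lipschitz constant $m^{o(1)}$.

## 1 Introduction

We study the *depth cost* of assembling programs inside a prompt. Our two main results are (i) a *sublogarithmic-depth composition* theorem for frozen softmax Transformers, and (ii) a *matching lower bound* for nonexpansive subroutines, fixed accuracy, and models of quasipolynomial size that tolerate rounding.

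Hu, Chen, Lin, Su and Liu (2026) treat a frozen Transformer as an interpreter. Each $L$-Lipschitz map $f$ of the cube $[-b,b]^{d\times n}$ is compiled into a prompt $P_f$. Their Theorem 4.1 runs $f_m\circ\cdots\circ f_1$ from the stacked prompts $P_{f_1},\dots,P_{f_m}$. Errors accumulate along the chain, so the natural grid resolution for final accuracy $\epsilon$ is

$$\Gamma:=m\max(1,L)^m\,b/\epsilon .$$

A table at this resolution has about $\Gamma^D$ entries, where $D=dn$. We fix $D$ and ask for the least depth at size polynomial in $\Gamma$. Three standard methods apply:

- **Sequential execution** runs one subroutine after another. This gives the depth $8m$ of Hu et al. (2026).
- **Doubling** merges adjacent tables in pairs. This gives depth $O(\log m)$ (Liu et al., 2023; Sanford et al., 2024).
- **Enumeration** merges $k$ tables at once by trying every intermediate trajectory. For automata with a constant number of states, it gives depth $O(\log m/\log\log m)$ (Chandra et al., 1984). Here there are about $\Gamma^{Dk}$ trajectories, so polynomial size forces $k=O(1)$.

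None of these methods beats $\log m$ on our tables. For arbitrary tables there is evidence that nothing does (Rossman, 2024; Sanford et al., 2024).

Lipschitz tables have more structure. A coarse trajectory predicts all but the last few digits of a fine one. Only those digits need enumeration, so many tables merge in one layer. The coarse trajectory comes from a still coarser one, and all resolutions advance together in a pipeline.

**Contributions.** All results are for fixed $b,d,n$.

- **Sublogarithmic Depth.** A frozen attention-only Transformer composes $m$ $L$-Lipschitz maps in $(1+o(1))\log m/\log\log m$ layers, with $m\Gamma^{2D+o(1)}$ heads in total (Theorem 3.1). Equivalently, $\ell$ layers run $(\ell!)^{1-o(1)}$ subroutines.
- **Chains of Moderate Gain.** Suppose every partial composition is $\Lambda$-Lipschitz, with $2\le\Lambda\le m^{1/4}$. Then depth $O(\log m/\log(\log m/\log\Lambda))$ suffices at size polynomial in $m/\epsilon$ (Theorem 3.2).
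- **Optimality.** Let $L=1$ and fix $\epsilon<b$. The optimal depth is $\Theta(\log m/\log\log m)$ among models of quasipolynomial size and range that tolerate relative errors $1/\mathrm{polylog}(m)$ (Corollary 4.1.1). The lower bound allows every prompt compiler. For $D\ge3$, $\epsilon<b/4$ and polynomial size, depth $o(\log m/\log\log m)$ at logarithmic precision would give all of $\mathsf{NC}^1$ threshold circuits of that depth (Proposition 4.1).

**Organization.** Section 2 sets up the model. Section 3 gives the construction, and Section 4 gives the lower bounds. Section A lists the limitations, and Section B reviews earlier work. Sections C and D contain the background results and the proofs.

**Notations.** We write $[n]=\{1,\dots,n\}$ and identify $\mathbb R^{d\times n}$ with $\mathbb R^D$. The norm $\|\cdot\|$ is the entrywise maximum. The class $\mathcal F_L$ consists of the $L$-Lipschitz self-maps of $\mathcal C=[-b,b]^D$. We write $[A;B]$ for vertical stacking and $\log$ for $\log_2$. The constants $c,C>0$ may change between occurrences. They depend only on $b,d,n,L$.

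## 2 Preliminaries

### 2.1 One-Pass Composition

We use the architecture and input layout of Hu et al. (2026).

**Definition 2.1** (Attention Layer). *An attention layer maps a matrix $Z$ with $n+1$ columns to*

$$\sum_h W_O^hW_V^hZ\,\mathrm{softmax}\big((W_K^hZ)^\top W_Q^hZ\big).$$

*The softmax acts on columns, and the temperature is absorbed into $W_Q^h$. A Transformer of depth $\ell$ is a composition of $\ell$ such layers.*

**Definition 2.2** (Composer). *Let $\mathcal K$ be a set of chains $(f_1,\dots,f_m)$ of self-maps of $\mathcal C$. Put $X_a=[(X\ \ 0);I_{n+1}]$. A Transformer $T$, with a compiler $f\mapsto P_f$, $\epsilon$-composes $\mathcal K$ if*

$$\big\|T([X_a;P_{f_1};\cdots;P_{f_m}])_{1:d,1:n}-f_m\circ\cdots\circ f_1(X)\big\|\le\epsilon \tag{1}$$

*for every chain in $\mathcal K$ and every $X\in\mathcal C$.*

Each prompt depends on one subroutine only. The uniform bound (1) implies the integrated bound of Hu et al. (2026), up to a constant factor.

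**Definition 2.3** (Gain). *The gain of a chain is the least $\Lambda\ge1$ such that $f_t\circ\cdots\circ f_a$ is $\Lambda$-Lipschitz for all $a\le t$.*

Chains in $\mathcal F_1^m$ have gain one.

### 2.2 Numerical Stability

An attention layer is an arithmetic circuit of constant depth. Its gates are weighted sums with fixed weights, products of two numbers, and softmax coordinates with $n+1$ arguments. The *size* $S$ of a Transformer is the number of these gates plus the number of input entries.

**Definition 2.4** (Stable Composer). *In a $(u,R)$-run, each gate may return any number within $uM+1/R$ of its exact value on the arguments it receives. Here $M=\sum_j|w_jz_j|$ for a sum $\sum_jw_jz_j$. For the other gates, $M$ is the absolute value of the exact result.*

*A composer is $(u,R)$-stable if every such run on every valid input satisfies (1), and all weights, inputs and gate values in the run lie in $[-R,R]$.*

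This follows the usual error model for floating-point arithmetic. The parameter $u$ is the relative error, and $R$ sets overflow and underflow. Exact evaluation is one of the runs.

## 3 Sublogarithmic-Depth In-Context Composition

### 3.1 Proof Strategy Overview

- **Step 1: Tables at Many Resolutions.** We tabulate blocks of consecutive subroutines at $B$ precision levels. A table at one level locates the trajectory of the next level inside a small window. A residue then identifies the exact point in that window.
- **Step 2: Pipelining.** Residues range over a small alphabet, so one layer merges $k$ residue maps. Each level runs one stage behind the previous level. Thus the number of levels adds to the number of stages instead of multiplying it.
- **Step 3: Attention Realization.** The resulting circuit consists of NOR gates. One softmax head executes one gate. Two further layers evaluate the final table at the real input $X$.

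We will take both $B$ and $k$ to be $(\log m)^{1-o(1)}$.

### 3.2 Multi-Resolution Tables

Rescale the cube to $[0,1]^D$ and put $\bar\epsilon=\epsilon/(2b)$, where $0<\epsilon\le b$. Fix a bound $\Lambda\ge1$ on the gain. Choose integers $k\ge2$ and $s,B,H\ge1$ such that $A:=k^s$ satisfies $A^H\ge m$. Pad the chain with identity maps to length $A^H$. Define

$$\gamma=3\Lambda A,\qquad \mu=\frac{\bar\epsilon}{16\Lambda},\qquad K=(\gamma^H/\mu)^{1/B},\qquad \mu_{p,h}=\gamma^hK^{-p},$$

$$Q=\lfloor8\Lambda\gamma K\rfloor+1,\qquad N=(1+K^B)^D .$$

We call $p\in\{0,\dots,B\}$ the *level* and $h\in\{0,\dots,H\}$ the *height*. The grid $G_{p,h}=\mu_{p,h}\mathbb Z^D\cap[0,1]^D$ has at most $N$ points. Let $\lfloor x\rfloor_{p,h}$ round $x$ down to this grid. Note that $\mu_{B,H}=\mu$.

A *block of height $h$* is an index interval $I=(a,a+A^h]$ with $a$ divisible by $A^h$. For $h\ge1$, it splits into consecutive blocks $I_1,\dots,I_A$ of height $h-1$. Let $f_I$ be the composition over $I$, and let $f_{I,i}$ be the composition over $I_1\cup\cdots\cup I_i$.

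**Definition 3.1** (Tables and Prompts). *For $p\in[B]$ and a block $I$ of height $h$, define $F_I^p:G_{p,h}\to G_{p,h}$ recursively. At height zero, put $F^p_{\{t\}}(x)=\lfloor f_t(x)\rfloor_{p,0}$. At height $h\ge1$, put*

$$y_0=\lfloor x\rfloor_{p,h-1},\qquad y_i=F^p_{I_i}(y_{i-1}),\qquad F^p_{I,i}(x)=\lfloor y_i\rfloor_{p,h},\qquad F^p_I=F^p_{I,A}. \tag{2}$$

*The prompt $P_f$ lists the bits $\mathbb 1\{\lfloor f(x)\rfloor_{p,0}=y\}$ for $p\in[B]$ and $x,y\in G_{p,0}$. Each bit is repeated in all $n+1$ columns.*

For a trajectory (2), define *hints* $c_i$ as follows. Put $c_0=x$. For $i\ge1$, put $c_i=0$ if $p=1$, and otherwise

$$c_i=F^{p-1}_{I,i}(\lfloor x\rfloor_{p-1,h}).$$

For $y\in G_{p,h-1}$, define the *residue* $\mathrm{res}(y)=y/\mu_{p,h-1}\bmod Q$. It lies in $\Sigma:=(\mathbb Z/Q\mathbb Z)^D$.

**Lemma 3.1** (Hint and Residue Determine the State). *For every chain of gain at most $\Lambda$:*

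1. *The tables $F^p_I$ and $F^p_{I,i}$ are within $2\mu_{p,h}$ of $f_I$ and $f_{I,i}$ on $G_{p,h}$.*
2. *For each $p,h\ge1$, there is a function $\mathrm{lift}$, independent of the chain, with $y_i=\mathrm{lift}(c_i,\mathrm{res}(y_i))$ for $0\le i\le A$.*

*Proof.* See Section D.1. $\square$

### 3.3 The Pipeline

Write $F=F^B_{(0,A^H]}$ for the final table and $G=G_{B,H}$ for its grid. A circuit *encodes* a finite-valued quantity if it contains a set of gates, each marked with a value, such that exactly one is on and its mark is the correct value.

**Lemma 3.2** (Pipelined Composition). *There is a circuit of unbounded fan-in NOR gates that reads the prompt bits and encodes $F(x)$ for every $x\in G$, on every chain of gain at most $\Lambda$. Its depth and gate count are at most*

$$\ell_0=(s+2)(B+H-1),\qquad S_0=2(s+2)\,BA^HN^2Q^{D(k+1)} .$$

*Proof Sketch.* The hints turn the $A$ child tables into maps of $\Sigma$. Then $s$ layers of $k$-fold merging give all their prefix compositions. Stage $(p,h)$ waits only for stages $(p-1,h)$ and $(p,h-1)$. Section D.2 has the details. $\square$

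The arity $k$ appears in the exponent of $Q$, and not in the exponent of $N$. This is the source of the speedup.

### 3.4 Attention Realization

**Lemma 3.3** (Stable Execution). *A Transformer of depth $\ell=\ell_0+2$ $\epsilon$-composes all chains of gain at most $\Lambda$, using the prompts of Definition 3.1. Each layer has embedding dimension $O(S_0)$ and $O(S_0)$ heads of dimension one. The composer is $(u,R)$-stable with $u=c\mu/\ell$ and $R=(2^\ell S_0)^{C}$.*

*Proof.* See Section D.3. $\square$

It remains to choose the parameters.

**Theorem 3.1** (Sublogarithmic One-Pass Composition). *Fix $b,d,n,L$. For all sufficiently large $m$ and all $0<\epsilon\le b$, there is a frozen attention-only softmax Transformer that $\epsilon$-composes $\mathcal F_L^m$ and has depth*

$$(1+o(1))\,\frac{\log m}{\log\log m}.$$

*Its embedding dimension and total head count are at most $m\Gamma^{2D+o(1)}$. Both $o(1)$ terms vanish as $m\to\infty$, uniformly in $\epsilon$. If $L\le1$, the composer is $(u,R)$-stable with $u=c\epsilon/\log m$ and $R=\Gamma^{C}$.*

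*Proof.* See Section D.4. $\square$

**Theorem 3.2** (Composition at Moderate Gain). *Fix $b,d,n$. Let $2\le\Lambda\le m^{1/4}$ and $0<\epsilon\le b$. There is a frozen attention-only softmax Transformer of size $(mb/\epsilon)^{O(1)}$ that $\epsilon$-composes all length-$m$ chains of gain at most $\Lambda$ and has depth*

$$O\!\left(\frac{\log m}{\log(\log m/\log\Lambda)}\right).$$

*In particular, the depth is $o(\log m)$ when $\Lambda=m^{o(1)}$.*

*Proof.* See Section D.5. $\square$

**Remark 3.1** (Algorithm Emulation). Consider gradient steps on convex $\nu$-smooth losses, with step size at most $2/\nu$ and projection onto $\mathcal C$. Each step is nonexpansive in the Euclidean norm, so every chain has gain at most $\sqrt D$. In fixed dimension, $m$ such steps therefore run in $O(\log m/\log\log m)$ layers. The prompt may specify a different loss at every step.

## 4 Depth Lower Bounds

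In this section the compiler is arbitrary. It may be discontinuous, and it may depend on the position of the subroutine.

### 4.1 Stable Transformers

**Theorem 4.1** (Depth Lower Bound). *Let $\epsilon<b$, $0<u\le1/2$ and $S,R\ge4$. Suppose a $(u,R)$-stable Transformer of size $S$ and depth $\ell$ $\epsilon$-composes $\{\mathrm{id},-\mathrm{id}\}^m$. Then*

$$\ell\ \ge\ \frac{c\,\log m}{\log\big(\log(SR)/u\big)} .$$

*Proof Sketch.* Approximate counting computes one admissible run by a Boolean circuit of depth $O(\ell)$. This circuit computes parity, so Håstad's bound applies. Section D.6 has the details. $\square$

**Corollary 4.1.1** (Optimal Depth). *Fix $0<\epsilon<b$ and $a\ge2$. Put $u=(\log m)^{-a}$ and $R=2^{(\log m)^a}$. Among $(u,R)$-stable Transformers of size at most $R$, the least depth that $\epsilon$-composes $\mathcal F_1^m$ is*

$$\Theta(\log m/\log\log m).$$

*Proof.* Stability persists when $u$ decreases or $R$ increases. Hence Theorem 3.1 gives the upper bound for large $m$. Theorem 4.1 gives the lower bound. $\square$

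**Remark 4.1** (The Leading Constant). By Theorem C.1, polynomial-size AND/OR circuits for parity need depth $(1-o(1))\log m/\log\log m$. For $L=1$ and fixed $\epsilon<b$, the Boolean circuit behind Theorem 3.1 is therefore optimal even in its leading constant.

### 4.2 Logarithmic Precision

We now drop the tolerance to relative error. A $(0,R)$-stable model with polynomial $R$ only has to work in fixed-point arithmetic with $O(\log m)$ bits. In this regime we obtain a reduction in place of an unconditional bound.

**Proposition 4.1** (Consequences of Further Speedups). *Fix $0<\epsilon<b/4$. Consider families of $(0,R)$-stable $\epsilon$-composers with $S,R\le m^{O(1)}$.*

1. *Let $D\ge3$. If depth $o(\log m/\log\log m)$ suffices for $\mathcal F_1^m$, then every language in $\mathsf{NC}^1$ has polynomial-size threshold circuits of depth $o(\log t/\log\log t)$ on inputs of length $t$.*
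2. *Let $D\ge2$ and fix $\alpha>0$. If depth $o(\log m)$ suffices for all chains of gain at most $m^\alpha$, then every language in logarithmic space has polynomial-size threshold circuits of depth $o(\log t)$.*

*Proof.* See Section D.7. $\square$

To our knowledge, neither conclusion is known. The second item explains the restriction $\Lambda=m^{o(1)}$ for sublogarithmic depth in Theorem 3.2.

**Comparison with Existing Works.** Hu et al. (2026, Table 2) report $O(g^{2D})$ heads for one subroutine at grid granularity $g$. Their composition proof asks each subroutine for accuracy of order $\epsilon/m$ or finer. For $L=1$, taking $g$ of order $\Gamma$ in that count gives $m\Gamma^{2D}$ heads over $8m$ layers. Theorem 3.1 matches this total up to $o(1)$ in the exponent. It uses the same attention layers and the same $n+1$ tokens. It changes the prompt format from weight encodings to tables.

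## Impact Statement

This work is mathematical. It involves no data or deployed system.

# Appendix

## A Conclusion and Discussion

Linear depth is unnecessary for one-pass composition of Lipschitz prompts in fixed dimension. Logarithmic depth is also unnecessary. Three limitations remain.

- The unconditional lower bound assumes tolerance to rounding. We prove no such bound for exact real arithmetic.
- For $L>1$, size polynomial in $\Gamma$ is exponential in $m$. Theorem 4.1 then gives only a constant, and the optimal depth remains open. The same holds when $\epsilon$ is exponentially small in $m$.
- The size is exponential in $D$, as in Hu et al. (2026). The gain over doubling is asymptotic, and we make no claim about trained models.

## B Related Work

**Prompts as Programs.** Hu et al. (2026) pose the composition problem studied here and give the depth-$8m$ construction. Liu, Andoni and Hsu (2026) construct fixed universal Transformers that reproduce the attention matrices of a target model. Both approaches follow the target computation step by step.

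**Logarithmic Depth.** Liu et al. (2023) simulate automata in logarithmic depth. Sanford et al. (2024) solve $m$-hop tasks in depth $O(\log m)$ and give a conditional lower bound for narrow models. Chen, Peng and Wu (2024) prove unconditional composition lower bounds for narrow decoder-only models. Neither lower bound covers the widths used here.

For arbitrary permutation tables, the formula bounds of Rossman (2024) imply depth $\Omega(\log m)$ for polynomial-size AND/OR circuits, when $m$ grows slowly enough with the table size. Our circuit avoids this bound by using the Lipschitz condition.

**Parallel-in-Time Methods.** Nievergelt (1964) tabulates propagators on subintervals. Parareal uses a coarse solver to guide a fine one (Lions et al., 2001). Christlieb et al. (2010) pipeline successive correction levels. Kawamura (2010) exploits the one-way flow of information from coarse to fine digits in Lipschitz differential equations. Gonzalez et al. (2025) relate the predictability of smooth dynamics to the speed of parallel Newton-type solvers. Recovering a value from a residue and a nearby estimate is a basic form of coding with side information (Wyner & Ziv, 1976).

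Our construction draws on these ideas. The new step is to use residues to raise the merging arity, while a pipeline hides the cost of the precision levels. We know of no earlier $o(\log m)$ depth bound at polynomial size for general nonexpansive maps.

**Precision and Circuits.** Constant-depth, constant-precision Transformers lie in $\mathsf{AC}^0$ (Li et al., 2024; Svete et al., 2026). With logarithmic precision they lie in $\mathsf{TC}^0$ (Merrill & Sabharwal, 2023). Section 4 follows this simulation approach. Its ingredients are classical, and its role is to show that the construction is tight.

## C Supplementary Theoretical Backgrounds

Boolean circuits in this section have unbounded fan-in AND and OR gates. Negations are free.

**Theorem C.1** (Håstad, 1986). *There is an absolute constant $c_0>0$ such that every circuit of depth $\Delta\ge2$ for the parity of $m$ bits has size at least $\exp(c_0m^{1/(\Delta-1)})$.*

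**Theorem C.2** (Barrington, 1989). *Every language in $\mathsf{NC}^1$ has branching programs of width five and polynomial length.*

The next lemma is the approximate counting method of Sipser (1983) and Stockmeyer (1985). We include the argument to fix the parameters.

**Lemma C.1** (Approximate Counting). *Let $0<u\le1/2$, $S\ge4$ and $\kappa\ge(\log S)/u$. Given the indicator vector of $Y\subseteq[S]$, a circuit of absolute constant depth and size $\exp(\kappa^{O(1)})$ estimates $|Y|$ with relative error at most $u/8$.*

*Proof.* One gate detects $Y=\emptyset$. Otherwise, view $Z=Y^t$ as a subset of $\mathbb F_2^\nu$, where $\nu=t\lceil\log S\rceil$.

Let $\Phi_a$ be the following statement. There are linear maps $M_1,\dots,M_{\nu+1}:\mathbb F_2^\nu\to\mathbb F_2^a$ such that each $z\in Z$ has an index $i$ with $M_iz\ne M_iz'$ for all $z'\in Z\setminus\{z\}$.

If $\Phi_a$ holds, then $|Z|\le(\nu+1)2^a$. If $|Z|\le2^{a-1}$, random maps fail at a given $z$ with probability at most $2^{-\nu-1}$, so $\Phi_a$ holds. The least $a\ge0$ with $\Phi_a$ thus satisfies $a\le\nu+1$ and

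$$2^{a-2}<|Y|^t\le(\nu+1)2^a .$$

For $t=\lceil C\kappa^2\rceil$, the number $2^{a/t}$ is the required estimate. Each $\Phi_a$ has four quantifier blocks over $\nu^{O(1)}$ bits. Membership in $Z$ is an AND of $t$ input bits. This gives the stated depth and size. $\square$

## D Proofs of Main Text

### D.1 Proof of Lemma 3.1

**Step 1: Accuracy.** We use induction on $h$. At height zero, the rounding error is at most $\mu_{p,0}$.

Let $h\ge1$. Put $g_j=f_{I_i}\circ\cdots\circ f_{I_{j+1}}$ for $0\le j<i$, and put $g_i=\mathrm{id}$. Then

$$y_i-f_{I,i}(x)=\big(g_0(y_0)-g_0(x)\big)+\sum_{j=1}^i\Big(g_j(y_j)-g_j\big(f_{I_j}(y_{j-1})\big)\Big).$$

Every $g_j$ is $\Lambda$-Lipschitz. The induction hypothesis gives

$$\|y_i-f_{I,i}(x)\|\le\Lambda(1+2i)\mu_{p,h-1}\le\gamma\mu_{p,h-1}=\mu_{p,h}. \tag{3}$$

The last rounding in (2) adds at most $\mu_{p,h}$. This proves part 1.

**Step 2: Decoding.** We claim that

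$$\|c_i-y_i\|\le4\Lambda\mu_{p-1,h}=4\Lambda\gamma K\,\mu_{p,h-1}. \tag{4}$$

For $i=0$, the left side is at most $\mu_{p,h-1}$. For $p=1$, it is at most $1\le\mu_{0,h}$. In the remaining case, part 1, the gain bound and (3) give

$$\|c_i-y_i\|\le2\mu_{p-1,h}+\Lambda\mu_{p-1,h}+\mu_{p,h}\le4\Lambda\mu_{p-1,h}.$$

Consider two points of $G_{p,h-1}$ within distance $4\Lambda\mu_{p-1,h}$ of a point $c$. In each coordinate they differ by at most $8\Lambda\gamma K<Q$ grid steps. If they have the same residue, they are equal.

Let $\mathrm{lift}(c,z)$ be the unique such point with residue $z$, or $0$ if there is none. Part 2 now follows from (4). $\square$

### D.2 Proof of Lemma 3.2

We first describe a layered computation with finite-valued variables. The input variables are the entries of the height-zero tables. Every other variable is the output of a decision tree. Each node of the tree queries a fixed function of one variable from an earlier layer. Constants, including the tables of the padding maps, are built into the trees.

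**Step 1: One Stage.** Fix $p,h\ge1$. Suppose the tables at $(p,h-1)$ are available. If $p\ge2$, suppose the prefix tables at $(p-1,h)$ are also available. Perform the following operations in parallel for all height-$h$ blocks $I$, all $x\in G_{p,h}$ and all $i\in[A]$.

- **Localize (one layer).** For each $z\in\Sigma$, compute
$$\varphi_i(z)=\mathrm{res}\big(F^p_{I_i}(\mathrm{lift}(c_{i-1},z))\big).$$
The tree first queries $c_{i-1}$, which is a constant or one fixed table entry. The answer selects one entry of $F^p_{I_i}$, and the tree queries its residue. There are at most $NQ^D$ leaves. Lemma 3.1 gives $\varphi_i(\mathrm{res}(y_{i-1}))=\mathrm{res}(y_i)$.

- **Merge ($s$ layers).** Put $\psi_i^0=\varphi_i$, and let $\psi_i^j$ be the identity for $i\le0$. For $j=1,\dots,s$ and each $z\in\Sigma$, compute
$$\psi_i^j(z)=\psi^{j-1}_i\circ\psi^{j-1}_{i-k^{j-1}}\circ\cdots\circ\psi^{j-1}_{i-(k-1)k^{j-1}}(z).$$
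The tree makes at most $k$ adaptive queries with $Q^D$ answers each. It has at most $Q^{Dk}$ leaves. Since $i\le k^s$, we obtain $\psi_i^s=\varphi_i\circ\cdots\circ\varphi_1$.

- **Lift (one layer).** The point $y_0$ is a constant. Compute
$$F^p_{I,i}(x)=\big\lfloor\mathrm{lift}\big(c_i,\psi_i^s(\mathrm{res}(y_0))\big)\big\rfloor_{p,h}.$$
This identity holds by Lemma 3.1. The tree has at most $NQ^D$ leaves.

**Step 2: Schedule.** Start stage $(p,h)$ after $(s+2)(p+h-2)$ layers. Both stages on which it depends have finished by then. Stage $(B,H)$ ends at layer $\ell_0$.

For each $(p,I,i,x)$, the trees have at most $(s+2)NQ^{D(k+1)}$ leaves in total. There are $B$ levels and at most $N$ points $x$. The number of pairs $(I,i)$ is $\sum_{h=1}^HA^{H-h+1}\le2A^H$. Hence there are at most $S_0$ leaves.

**Step 3: One NOR Gate per Leaf.** The prompt bits encode the input variables. We encode every other variable by the indicators of its leaves.

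A leaf is reached exactly when each variable queried on its path has a compatible value. Its indicator is therefore the NOR of those encoding bits of the queried variables whose marks are incompatible. These bits lie in earlier layers. The circuit has depth at most $\ell_0$ and at most $S_0$ gates. $\square$

### D.3 Proof of Lemma 3.3

Let $\xi\in[0,1]^D$ be the rescaled input. Let $e_1,\dots,e_{n+1}$ denote the position rows, so $e_j$ is one in column $j$ and zero elsewhere.

**Step 1: Readout Logic.** Softmax cannot round $\xi$ discontinuously. We therefore use three labels $0,1,*$, where $*$ stands for an unspecified number in $[0,1]$. An OR has label $1$ if some argument has label $1$, and label $0$ if all arguments have label $0$. Otherwise it has label $*$. NOR exchanges the output labels $0$ and $1$.

For each coordinate $a\in[D]$, grid value $g\in\mu\mathbb Z\cap[0,1]$ and sign $\sigma=\pm1$, introduce a *test bit*. Its label is $1$ if $\sigma(\xi_a-g)\ge2\mu$, and $0$ if $\sigma(\xi_a-g)\le\mu$. Otherwise its label is $*$.

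Run the circuit of Lemma 3.2 in every column. For each $a\in[D]$ and $\tau\in\mu\mathbb Z\cap(0,1]$, add two layers:

- For $x\in G$, let $U_{x,a,\tau}$ be the NOR of the $2D$ test bits for the coordinates of $x$, together with the bits that encode a value $F(x)$ with $F(x)_a\ge\tau$.
- Let $V_{a,\tau}$ be the NOR of all $U_{x,a,\tau}$ and all $e_j$ with $j\ne j(a)$. Here $j(a)$ is the column that contains coordinate $a$.

Outside column $j(a)$, the label of $V_{a,\tau}$ is $0$. Inside that column, put

$$\tau_-=\min\{F(x)_a:\ x\in G,\ \|x-\xi\|<2\mu\},\qquad \tau_+=F(\lfloor\xi\rfloor_{B,H})_a .$$

If $\tau\le\tau_-$, every $U_{x,a,\tau}$ has label $0$, so $V_{a,\tau}$ has label $1$. If $\tau>\tau_+$, the gate $U_{x,a,\tau}$ at $x=\lfloor\xi\rfloor_{B,H}$ has label $1$, so $V_{a,\tau}$ has label $0$. Thus

$$\tau_-\le\mu\sum_\tau V_{a,\tau}\le\tau_+ . \tag{5}$$

By Lemma 3.1, both ends are within $2\mu+2\Lambda\mu\le\bar\epsilon/4$ of coordinate $a$ of the target.

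We carry earlier bits forward by one-argument OR gates. This includes the position rows, the prompt bits and the test bits. There are at most $mBN^2$ prompt bits and $O(N^2)$ readout and test bits. Each layer therefore has at most $W=O(S_0)$ rows.

**Step 2: Heads.** To compute the NOR of rows $z_r$, $r\in\mathcal R$, use a head with

$$\text{key}=\text{value}=e_{n+1},\qquad \text{query}=q=\beta\Big(\tfrac12\sum_je_j-\sum_{r\in\mathcal R}z_r\Big).$$

For an OR, negate the query. Each head writes its own output row.

Each test bit uses one head in the first layer. Its value is $e_{j(a)}$, and its query is $(\beta/\mu)\sum_je_j$. Its key is a linear combination of one row of $X$ and the position rows. We choose it to equal $\sigma(\xi_a-g)-3\mu/2$ in column $j(a)$, to equal $0$ in column $n+1$, and to be at most $-1$ elsewhere. The coefficients are bounded by $C$.

The last output projection forms the sums (5) and undoes the rescaling. The NOR of the empty set supplies the constant term.

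**Step 3: Error Propagation.** Fix a $(u,R)$-run and put $\eta=e^{-\beta/4}+1/R$. We maintain the following invariant after layer $t$:

- Every entry lies in $[-\theta_t,1+\delta_t]$.
- Entries with label $0$ have absolute value at most $\theta_t$.
- Entries with label $1$ are within $\delta_t$ of one.

The input bits satisfy it with $\theta_0=\delta_0=0$. Assume that $\beta\ge10$ and that $u,\delta_t,W\theta_t,1/R$ are at most $1/100$.

Consider a NOR head. If all its arguments have label $0$, the computed query is at least $\beta/3$. If one argument has label $1$, then $\zeta:=\sum_rz_r\ge0.98$ and $\sum_r|z_r|\le\zeta+0.02$. The computed query is then at most

$$\beta\big(0.51-\zeta+0.01(\zeta+0.54)\big)+0.01\le-\beta/3 .$$

The computed key is within $0.04$ of one in column $n+1$, and within $0.03$ of zero elsewhere. In both cases, the score of column $n+1$ differs from every other score by at least $\beta/4$, in the direction of the sign of $q$. Its exact softmax weight is within $ne^{-\beta/4}$ of the correct bit. OR heads are symmetric.

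For a test head, each key has error at most $Cu+1/R$. Our parameters will make this at most $\mu/10$. The same score gap then holds whenever the test has label $0$ or $1$.

For every label, a head takes a convex combination of position entries. One is within $\delta_t$ of one, and the others are within $\theta_t$ of zero. The value projection, softmax, product, sum and output projection add a bounded number of relative errors $u$ and absolute errors $1/R$. Hence the invariant continues to hold with

$$\theta_{t+1}=2\theta_t+C\eta,\qquad \delta_{t+1}=\delta_t+C(u+\theta_t+\eta).$$

It follows that $\theta_t\le C2^t\eta$ and $\delta_t\le C(tu+2^t\eta)$.

**Step 4: Parameters.** Take $u=c\mu/\ell$, $\beta=C_1\ln(2^\ell S_0)$ and $R=e^\beta$, with $c$ small and $C_1$ large. Since $1/\mu\le S_0$, all assumptions of Step 3 hold up to layer $\ell$.

In rescaled units, the weights of each final output sum have total absolute value $O(1)$. The numerical error in the output is therefore at most $C(\delta_\ell+\theta_\ell+u+1/R)\le\bar\epsilon/2$. Together with (5), this proves (1).

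Finally, all weights and gate values have absolute value at most $C\beta S_0\le R$. $\square$

### D.4 Proof of Theorem 3.1

**Step 1: The Case $L\le1$.** Take $\Lambda=1$ and $\lambda=\log m$. Choose

$$k=\Big\lfloor\frac{\lambda}{\log^4\lambda}\Big\rfloor,\qquad B=\Big\lceil\frac{\lambda}{\log^3\lambda}\Big\rceil,\qquad s=\lceil\log\lambda\rceil,\qquad H=\Big\lceil\frac{\lambda}{s\log k}\Big\rceil .$$

For large $m$, we have $k\ge2$ and $m\le A^H\le Am$. Also $\log k=(1-o(1))\log\lambda$. Therefore

$$(s+2)H=(1+o(1))\frac{\lambda}{\log\lambda},\qquad (s+2)B=O\Big(\frac{\lambda}{\log^2\lambda}\Big).$$

This gives the depth.

For the size, note that $\Gamma\ge m$, $\log A=O(\log^2\lambda)$ and $H=o(\lambda)$. Thus $\gamma^H=3^HA^H=m^{1+o(1)}$. It follows that $K^B=\Gamma^{1+o(1)}$ and $N=\Gamma^{D+o(1)}$. Moreover,

$$(k+1)\log Q=O\Big(k\log^2\lambda+\frac kB\log\Gamma\Big)=O\Big(\frac{\log\Gamma}{\log\lambda}\Big).$$

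Hence $\ell S_0\le m\Gamma^{2D+o(1)}$, uniformly in $\epsilon$. Lemma 3.3 gives the claims, including stability, because $\ell\le\log m$ for large $m$.

**Step 2: The Case $L>1$.** Work in the original coordinates. Let $\Pi$ be entrywise clipping to $\mathcal C$, and define

$$g_t(Y)=L^{-t}f_t\big(\Pi(L^{t-1}Y)\big).$$

Each $g_t$ lies in $\mathcal F_1$. Induction on $t$ gives

$$g_t\circ\cdots\circ g_1(X)=L^{-t}\,f_t\circ\cdots\circ f_1(X).$$

Apply Step 1 to $(g_1,\dots,g_m)$ with accuracy $\epsilon L^{-m}$. Then multiply the last output projection by $L^m$.

To keep the compiler independent of position, let $P_f$ list the tables of all $m$ rescalings of $f$. The model reads the $t$-th list from the $t$-th prompt. This costs a factor $m=\Gamma^{o(1)}$ in the input dimension. $\square$

### D.5 Proof of Theorem 3.2

Put $\lambda=\log m$ and $\rho=\lambda/\log\Lambda$, so $4\le\rho\le\lambda$. Choose

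$$k=B=\lceil\sqrt\rho\,\rceil,\qquad s=\lceil\log\Lambda/\log k\rceil,\qquad H=\lceil\lambda/\log A\rceil .$$

Then $\Lambda\le A\le k\Lambda\le m$ and $k\log\Lambda\le\lambda$. We obtain

$$sB\le k+\frac{\lambda}{\log k},\qquad sH\le s+\frac{\lambda}{\log k}.$$

Since $k\le2\sqrt\lambda$ and $\log k\ge\frac12\log\rho$, the depth is $O(\lambda/\log\rho)$.

Next, $\gamma\le3A^2\le A^4$, so $\gamma^H\le(Am)^4\le m^8$. Hence $K^B$ and $N$ are polynomial in $mb/\epsilon$. Finally,

$$Q^{k+1}\le(9\Lambda\gamma)^{2k}K^{2B},\qquad k\log(9\Lambda\gamma)=O(k\log\Lambda+k\log k)=O(\lambda).$$

Thus $S_0$ is polynomial in $mb/\epsilon$, and Lemma 3.3 applies. $\square$

### D.6 Proof of Theorem 4.1

Set every entry of $X$ to $b$. For $\omega\in\{0,1\}^m$, take $f_t=(-1)^{\omega_t}\mathrm{id}$. Each input entry of the Transformer depends on at most one bit of $\omega$. Since $\epsilon<b$, the sign of the first output entry gives the parity of $\omega$ in every run. We compute one run by a Boolean circuit.

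**Step 1: A Small Number System.** Put $\kappa=\log(SR)/u$. Let $\mathbb V$ consist of zero and the numbers $\pm(1+u/8)^j/(8SR)$, $j\ge0$, of absolute value at most $R^2$. Then $|\mathbb V|=O(\kappa)$.

Rounding $z\in[-R^2,R^2]$ toward zero to $\mathbb V$ changes it by at most $u|z|/8+1/(8SR)$. We keep each gate value in $\mathbb V$ and represent it by an indicator vector. Each input entry takes at most two values and is represented exactly.

**Step 2: Simulating the Gates.** A product or softmax gate has at most $n+1$ arguments. A lookup table of size $\kappa^{O(n)}$ returns its rounded value. This value is admissible.

Now consider a sum $\sum_jw_jz_j$, and put $M=\sum_j|w_jz_j|$. It has at most $S$ terms.

1. Round each term to $\mathbb V$ by a lookup table. The total error is at most $uM/8+1/(8R)$.
2. For each $v\in\mathbb V$, estimate the number of rounded terms equal to $v$ by Lemma C.1. The resulting estimate of the sum has further error at most $uM/8$. It is an admissible gate value, so stability bounds it by $R$.
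3. Round this estimate to $\mathbb V$. The further error is at most $uM/4+1/(8R)$.

The total error is at most $uM+1/R$, so the result is admissible. It is a function of the $O(\kappa)$ estimated counts, which occupy $\kappa^{O(1)}$ bits. One lookup table of size $\exp(\kappa^{O(1)})$ computes it.

**Step 3: Parity.** We have computed an admissible run by a Boolean circuit of depth at most $C\ell$ and size at most $\exp(\kappa^C)$. Theorem C.1 gives

$$\kappa^C\ge c_0\,m^{1/(C\ell)} .$$

Since $\kappa\ge8$, taking logarithms proves the bound. $\square$

### D.7 Proof of Proposition 4.1

A branching program of width $w$ reads one input bit at each step. According to that bit, it applies one of two maps $[w]\to[w]$. We may assume that its last step sends accepting computations to state $w$ and all others to state $1$.

**Step 1: Programs as Chains.** Suppose $D\ge3$ and $w=5$. Represent the states by five vertices of $\mathcal C$. Their pairwise distances all equal $2b$, so every map among them is 1-Lipschitz. Extend each coordinate with the same Lipschitz constant and clip it to $[-b,b]$. This gives maps in $\mathcal F_1$.

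For $D\ge2$ and general $w\ge2$, write $x_1,x_2$ for the first two coordinates of $x\in\mathcal C$. For $j\in[w]$ and $\pi:[w]\to[w]$, define

$$v_j=(1,j/w,0,\dots,0),\qquad a_j(x)=\max\{0,\ x_1-2|wx_2-jx_1|\},\qquad f_\pi(x)=\sum_ja_j(x)\,v_{\pi(j)} .$$

At most one $a_j(x)$ is nonzero, and each lies in $[0,b]$. Thus $f_\pi$ is a continuous, piecewise affine, $5w$-Lipschitz self-map of $\mathcal C$. For $r\ge0$, we have $a_j(rv_i)=r\,\mathbb 1\{i=j\}$. Hence $f_\pi\circ f_{\pi'}=f_{\pi\circ\pi'}$, and every chain of these maps has gain at most $5w$. Represent state $j$ by $bv_j$.

In both constructions, the two final states are at distance at least $b/2$. Error $\epsilon<b/4$ distinguishes them.

**Step 2: Composers as Threshold Circuits.** Each prompt entry depends on one input bit. Round every product, softmax coordinate and summand to a multiple of $1/(4SR)$, and add the summands exactly. This is a $(0,R)$-run.

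All numbers have $O(\log m)$ bits. Products, softmax coordinates and summands are therefore polynomial-size table lookups. Iterated addition has constant-depth, polynomial-size threshold circuits (Chandra et al., 1984). A depth-$\ell$ composer thus evaluates the program in threshold depth $O(\ell)$ and polynomial size.

Part 1 follows from Theorem C.2. For part 2, a logarithmic-space machine gives a program of polynomial width and length, by cycling through the input positions. Pad it with identity steps until $5w\le m^\alpha$. The length remains polynomial. $\square$
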